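\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Q}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\price}{\Gamma_t^{\mathrm{cross}}}

\title{The Price of Generic Motion: A Sharp $H^{5/2}$ Law for\\ Face Crossings in Smoothed Adversarial MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The face-crossing price of \citet{hidajat} is the regret of keeping the previous optimal face of a finite-horizon MDP after the loss has moved. In the worst case it is linear in the movement, because the adversary can place the loss on a wall of the normal fan. We determine how far this improves when the loss is generic. An oblivious adversary moves each loss coordinate by at most $\delta$ per episode, and a single random offset, uniform on $[0,\sigma]$ in each coordinate, is added to the whole path. For horizon $H$ and any fixed number of actions, the minimax dynamic regret per episode is
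\[
\widetilde\Theta\bigl(\min\{H\delta,\ H^{5/2}\delta^2/\sigma\}\bigr),
\]
with only polylogarithmic dependence on the number of states. The lower bound holds for every learner and comes from a chain of stopping decisions that nearly cancels the offset. The upper bound holds for the previous-face tracker on every MDP. It saves a factor $\sqrt H$ over adding up the crossings layer by layer. When no transition probability exceeds $1/2$, the bounds match up to constants and no other density of the same height does worse than the uniform one. With deterministic transitions the exponent is at most $2$.
\end{abstract}

\section{Introduction}

Consider a subscription service that plans $H$ successive contacts with each customer. At every contact it can keep the customer on the current plan or move them to another one. The costs of these choices drift from day to day, and the service uses the policy that was best yesterday. Most days this costs little, because few decisions are close enough to a tie for the drift to reverse them. A reversed decision can be expensive, however, since it changes every later contact. The cost of drift thus depends on how many consequential decisions can be nearly tied at once.

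\citet{hidajat} gives this cost a geometric form. The losses that share an optimal policy form a cone in the normal fan of the occupancy polytope, and yesterday's policy incurs regret only when the loss passes through a wall between cones. That regret is called the face-crossing price. The same paper shows that a prediction error is harmless away from the walls, and that a crossing at layer $h$ can cost $H-h+1$ times as much as one at the last layer. Its lower bound uses a loss that oscillates about a wall. If each coordinate moves by at most $\delta$, such an adversary can force a price of order $H\delta$ however small $\delta$ is.

We ask how much better the guarantee becomes when the adversary cannot aim at a wall. As in smoothed analysis, we translate the entire loss path by one random vector of width $\sigma$. The translation leaves every measure of loss variation unchanged, so any gain comes from the position of the path in the fan.

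A first estimate is easy. A decision at layer $h$ has $(H-h+1)\delta$ at stake, and the drift reverses it with probability about $(H-h+1)\delta/\sigma$. Summing over layers gives $H^3\delta^2/\sigma$. One might instead hope for $H^2\delta^2/\sigma$, the cost of a single early decision, on the grounds that a trajectory can commit to its future only once. The correct order lies halfway between these two. A trajectory can pass $H$ opportunities to commit, each taken with probability about $1/H$, while each of them has a tie density of order $1/(\sigma\sqrt H)$. We prove that this happens and that, up to logarithms, nothing worse can.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.5em,itemsep=2pt,topsep=2pt]
\item We construct an MDP with two actions and $2H^3$ states on which every learner has expected regret $\Omega(\min\{H\delta,H^{5/2}\delta^2/\sigma\})$ per episode, even if it is told the offset (Theorem~\ref{thm:lower}).
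\item We prove that on every MDP with $S$ states and $A$ actions the expected price is at most a constant times $AH^{5/2}\log^{7/2}(SAH)\,\delta^2/\sigma$ (Theorem~\ref{thm:upper}). The previous-face tracker is therefore minimax optimal up to logarithms for fixed $A$ (Corollary~\ref{cor:minimax}).
\item We show how the transitions matter. If they are bounded away from determinism, the upper bound loses its logarithms and extends to other bounded densities (Proposition~\ref{prop:diffuse}). If they are deterministic, the exponent drops to at most $2$ (Proposition~\ref{prop:det}).
\end{enumerate}
The main tool for the upper bound is a renewal identity for the influence of single decisions, proved in Section~\ref{sec:renewal}. The supporting estimates are proved in the appendices.

\section{Related work}

\paragraph{Dynamic regret and the geometry of drift.}
Variation budgets and comparator path lengths are the usual measures of non-stationarity \citep{besbes,fei,zhao}. \citet{zhang} bound the motion of optimal values along a path of MDPs through its length, its curvature and its action switches. We take from \citet{hidajat} the model, the price, its equality with the tracker's regret, and the use of random signs to force the price on every learner. The smoothed question is not considered there.

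\paragraph{Random losses and action gaps.}
Smoothed analysis is due to \citet{spielman}, and \citet{christ} apply it to policy iteration. Independent noise separates the best solution from the second best, as in the isolation lemma \citep{mvv} and the winner gap of \citet{beier}. \citet{li} perturb rewards uniformly to separate the actions at every state of an MDP. These separations shrink polynomially with the dimension. \citet{farahmand} and \citet{hu} derive fast rates from a margin condition on the action gaps. Here such a condition is a consequence of the perturbation (Lemma~\ref{lem:gap}), but used alone it gives only the order $H^3$.

\paragraph{Stability of perturbed leaders.}
The closest quantitative results concern Follow the Perturbed Leader. Its stability term is a Bregman divergence of the smoothed optimal value \citep{abernethy}, and so is our expected price. The overlapping-cubes argument of \citet{kalai} gives $O(SAH^2\delta^2/\sigma)$ in our setting. For exponential perturbations, \citet{wang} remove the factor $SA$ by arguing layer by layer and arrive at order $H^3$. \citet{cohen} bound the trace of the Hessian for Gaussian perturbations of $0/1$ polytopes, and Proposition~\ref{prop:det} uses the same reduction to a trace. We know of no earlier bound of order $H^{5/2}$ in either direction.

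\section{Smoothed losses and the normal fan}
\label{sec:model}

\subsection{The model}

The MDP has horizon $H$, $S$ states, $A\ge2$ actions, and known, fixed transitions and initial distribution. A \emph{node} $x=(h,s)$ is a state together with its layer, and $P(y\mid x,a)$ is the probability of moving to a node $y$ of the next layer. A loss is a real vector with $N=SAH$ coordinates $(x,a)$. We write $q^\pi(x,a)$ and $q^\pi(x)$ for the visitation probabilities of a policy $\pi$, $\Q$ for the polytope of occupancy measures, and $J^*(\ell)=\min_{q\in\Q}\ip q\ell$.

In round $t$ the learner plays $q_t\in\Q$, incurs regret $\ip{q_t}{\ell_t}-J^*(\ell_t)$, and then observes $\ell_t$. Dynamic regret is the sum of these terms. If $F_{t-1}$ is the set of minimizers for $\ell_{t-1}$, the face-crossing price is
\[
\price=\min_{q\in F_{t-1}}\ip q{\ell_t}-J^*(\ell_t).
\]

\begin{definition}[Smoothed loss path]
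The adversary chooses $\bar\ell_1,\dots,\bar\ell_T$. An offset $\xi$ with independent coordinates is drawn once, independently of this choice, and $\ell_t=\bar\ell_t+\xi$. The offset is \emph{admissible} if each coordinate has a compactly supported density that is at most $1/\sigma$ and has finitely many discontinuities. It is \emph{uniform} if each coordinate is uniform on $[0,\sigma]$.
\end{definition}

Almost surely every node has a unique optimal action, so $F_{t-1}$ is a vertex. The \emph{previous-face tracker} plays that vertex, and its regret in round $t\ge2$ is $\price$. We measure the drift $d_t=\bar\ell_t-\bar\ell_{t-1}$ in the norm
\[
\norm d_\Sigma=\sum_{h=1}^H\max_{s,a}|d((h,s),a)|\le H\norm d_\infty .
\]
Comparing the old and new optima gives the worst-case bound $\price\le2\norm{d_t}_\Sigma$. All our statements are invariant under a common rescaling of the losses and the offset, so \emph{the lemmas and proofs take $\sigma=1$}.

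\subsection{The optimal policy given the optimal values}

Fix a base loss $\ell$. Let $V$, $Q$ and $\alpha$ be the optimal value function, action-value function and deterministic policy for $\ell+\xi$. At a node $x$,
\[
Q(x,a)=c_a+\xi(x,a),\qquad c_a=\ell(x,a)+\sum_yP(y\mid x,a)V(y).
\]
Given the offsets in later layers, $Q(x,a)$ has a density $f_a\le1$ and a survival function $G_a$. Evaluating both at $V(x)$, define
\[
\lambda_a=\frac{f_a}{G_a},\quad R(x)=\sum_a\lambda_a,\quad \pi(a\mid x)=\frac{\lambda_a}{R(x)},\quad
u(x)=1-\sum_a\pi(a\mid x)^2,\quad Z(x)=\prod_a\frac1{G_a}.
\]
These are all functions of $V$. Since $uR^2=\sum_{a\ne b}\lambda_a\lambda_b$ and $u\le1$,
\begin{equation}\label{eq:Z}
uR^2\le A^2Z,\qquad uR\le A\sqrt Z .
\end{equation}
Let $\mathcal F_x$ be generated by the offsets in later layers and at the other nodes of the layer of $x$. Earlier layers depend on that layer only through its values. Given $\mathcal F_x$, we can therefore define $p_x(v)$ as the probability, over the earlier offsets and the transitions, that the optimal policy reaches $x$ when $V(x)$ is set to $v$.

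\begin{lemma}[Conditioning on the values]\label{lem:cond}
Let the offset be admissible.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt,topsep=2pt]
\item Given $V$, the vectors $Q(x,\cdot)$ at different nodes are independent and $\alpha(x)$ has law $\pi(\cdot\mid x)$. In particular $\E[q^\alpha\mid V]=q^\pi$. Given also $\alpha$, each $Q(x,b)$ with $b\ne\alpha(x)$ has density $f_b/G_b(V(x))$ on $(V(x),\infty)$.
\item The function $p_x$ is nonincreasing. For every nondecreasing $\varphi\ge0$,
\[
\E\sum_xq^\pi(x)\,\varphi(Z(x))\le H\int_0^1\varphi(1/z)\,dz .
\]
\end{enumerate}
\end{lemma}

\subsection{The price as a curvature}

Let $W(\ell)=\E J^*(\ell+\xi)$ and $\kappa(\ell,d)=-d^\top\nabla^2W(\ell)\,d$. Write $g_d^\alpha(x,a)$ for the expected sum of $d$ along a trajectory that starts with $(x,a)$ and then follows $\alpha$, and define $g_d^\pi$ likewise. The \emph{influence} $\mu_d(x)$ of the decision at $x$ is given by
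\[
\nu_d(x)=\E\bigl[\Var_{a\sim\pi(\cdot\mid x)}g_d^\alpha(x,a)\bigm|V\bigr],\qquad \mu_d(x)=q^\pi(x)\,\nu_d(x).
\]

\begin{lemma}[Wall formula]\label{lem:wall}
For an admissible offset, $W$ is twice continuously differentiable and
\[
\kappa(\ell,d)=\E\ip{\mu_d}R,\qquad \E\,\price\le\tfrac12\sup_\ell\kappa(\ell,d_t).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}. Because $|g_d^\alpha|\le\norm d_\Sigma$, we have
\begin{equation}\label{eq:nu}
\nu_d(x)\le2\norm d_\Sigma^2\,u(x).
\end{equation}
Together with \eqref{eq:Z} and Lemma~\ref{lem:cond}(b), this gives $\E\,\price\le2AH\norm{d_t}_\Sigma^2/\sigma$. That is the $H^3$ estimate of the introduction.

\section{The smoothed face-crossing price}

\subsection{Matching bounds}

\begin{theorem}[Lower bound for every learner]\label{thm:lower}
For every $H\ge2$ there is an MDP with two actions, $2H^3$ states and transition probabilities at most $H^{-3}$ that has the following property. For all $\delta,\sigma>0$ there is a random base path with $\norm{d_t}_\infty\le\delta$ on which, under the uniform offset, every learner has expected regret at least
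\[
\min\Bigl\{\frac{H\delta}{16},\ \frac{H^{5/2}\delta^2}{4096\,\sigma}\Bigr\}
\]
in every round. This holds even if the learner knows $\xi$ and the law of the path.
\end{theorem}

\begin{theorem}[Upper bound for every MDP]\label{thm:upper}
There is an absolute constant $C$ such that, for every MDP and every base path, the uniform offset gives
\[
\E\,\price\le C\,A\sqrt H\,\log^{7/2}(SAH)\,\frac{\norm{d_t}_\Sigma^2}{\sigma}.
\]
\end{theorem}

Unreachable states and dominated actions can be added to the first MDP without affecting its bound. The two theorems and the worst-case bound therefore determine the minimax rate.

\begin{corollary}[Minimax regret]\label{cor:minimax}
Fix $A\ge2$, and let $H\ge2$ and $S\ge2H^3$. Over MDPs of these sizes and base paths with $\norm{d_t}_\infty\le\delta$, under the uniform offset, the minimax expected dynamic regret of rounds $2,\dots,T$ is
\[
(T-1)\min\{H\delta,\ H^{5/2}\delta^2/\sigma\}
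\]
up to a factor $O(\log^{7/2}(SAH))$. The previous-face tracker attains it without knowing $\delta$ or $\sigma$.
\end{corollary}

\subsection{A chain of stopping decisions}

A single choice between two branches turns the kink of $\min\{\theta,0\}$ into a bend of width $\sigma$. The construction below restores the kink to within $O(\sigma/\sqrt H)$. It offers the second branch many times, at a surcharge equal to the width of the noise. The offer is never accepted when that branch is worse. When the branch is better by a small amount $z$, each offer is accepted with probability about $(z/\sigma)^2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The MDP.} Put $L=\lfloor H/2\rfloor\ge H/3$ and $M=H^3$. Each layer has an \emph{open} pool and a \emph{closed} pool of $M$ nodes each. The initial node is uniform in the open pool. At an open node of a layer $h\le L$, action $2$ leads to a uniform closed node. Every other node--action pair leads to a uniform node of its own pool.

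Let $\ell^0$ equal $0$ on action $1$ and $1$ on action $2$ at every node. Let $d$ equal $1/(H-L)$ on both actions at the open nodes of layers $h>L$, and $0$ elsewhere. Then $\norm d_\infty\le2/H$. We claim that $w(\theta)=W(\ell^0+\theta d)$ satisfies
\begin{equation}\label{eq:kink}
\bigl|w(\theta)-H/2-\min\{\theta,0\}\bigr|\le\zeta:=4/\sqrt H\qquad\text{for all }\theta\in\mathbb R.
\end{equation}

\emph{Averaging over the pools.} Suppose the open and closed pools of layer $h+1$ have average values $(o,c)$. The conditional mean of the two averages in layer $h$ is
\[
\Phi_h(o,c)=
\begin{cases}
\bigl(o+\tfrac12+\tfrac{\theta}{H-L},\ c+\tfrac12\bigr),&h>L,\\[2pt]
\bigl(\E\min\{o+U,\ c+1+U'\},\ c+\tfrac12\bigr),&h\le L,
\end{cases}
\]
where $U,U'$ are independent and uniform on $[0,1]$. The values in a pool are conditionally independent and lie in an interval of length $1$, so their average has conditional standard deviation at most $1/(2\sqrt M)$. Each $\Phi_h$ is $1$-Lipschitz in the maximum norm. If $(o_h,c_h)=\Phi_h(o_{h+1},c_{h+1})$ is the deterministic orbit from $(o_{H+1},c_{H+1})=(0,0)$, it follows that $|w(\theta)-o_1|\le H/\sqrt M=1/\sqrt H$.

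\emph{The orbit.} We have $c_1=H/2$. The difference $z_h=o_h-c_h$ satisfies $z_{L+1}=\theta$ and $z_h=\psi(z_{h+1})$ for $h\le L$, where
\[
\psi(z)=\E\min\{z,\ (1-U)+U'\}.
\]
If $\theta\le0$, then $z_1=\theta$. If $\theta>0$, then $z_L\in(0,1]$. On that interval $\psi(z)=z-z^3/6$, so $\psi(z)^{-2}\ge z^{-2}+1/3$. Hence $z_1^{-2}\ge L/3\ge H/9$ and $0<z_1\le3/\sqrt H$. This proves \eqref{eq:kink}.

\emph{A point of high curvature.} Put $\beta=H\delta/4$, $k=\lceil8\zeta/\beta\rceil$ and
$\Delta_\beta(\theta)=w(\theta)-\frac12[w(\theta+\beta)+w(\theta-\beta)]$. Telescoping and \eqref{eq:kink} give
\[
\sum_{|j|<k}(k-|j|)\,\Delta_\beta(j\beta)=\Delta_{k\beta}(0)\ge\frac{k\beta}2-2\zeta\ge\frac{k\beta}4 .
\]
The weights sum to $k^2$, and $k\le\max\{1,16\zeta/\beta\}$. Some $\theta_0=j\beta$ therefore has
\[
\Delta_\beta(\theta_0)\ge\frac\beta{4k}\ge\min\Bigl\{\frac\beta4,\frac{\beta^2}{64\zeta}\Bigr\}
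=\min\Bigl\{\frac{H\delta}{16},\frac{H^{5/2}\delta^2}{4096}\Bigr\}.
\]

\emph{The path.} Let $\bar\ell_t=\ell^0+(\theta_0+\beta\epsilon_t)d$ with independent uniform signs $\epsilon_t$. Then $\norm{d_t}_\infty\le4\beta/H=\delta$. The sign $\epsilon_t$ is independent of $(q_t,\xi)$, so
$\E\ip{q_t}{\ell_t}=\E\ip{q_t}{\ell^0+\theta_0d+\xi}\ge w(\theta_0)$.
The expected optimal loss is $\frac12[w(\theta_0+\beta)+w(\theta_0-\beta)]$. The expected regret is thus at least $\Delta_\beta(\theta_0)$.
\end{proof}

The estimate \eqref{eq:kink} is unchanged if all of $d$ is moved to the last layer. The factor $\sqrt H$ in Theorem~\ref{thm:upper} is therefore needed even when only one layer drifts.

\subsection{The role of the transitions}

The next two results are proved in Appendix~\ref{app:proofs}.

\begin{proposition}[Diffuse transitions]\label{prop:diffuse}
If every transition probability is at most $p_{\max}<1$, then every admissible offset gives
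\[
\E\,\price\le\frac{2A^{3/2}\sqrt H}{1-p_{\max}}\cdot\frac{\norm{d_t}_\Sigma^2}\sigma .
\]
\end{proposition}

The MDP of Theorem~\ref{thm:lower} has $p_{\max}\le1/2$. On this class, for fixed $A$, the rate of Corollary~\ref{cor:minimax} is exact up to constants, and the uniform offset is the worst admissible one up to constants.

\begin{proposition}[Deterministic transitions]\label{prop:det}
If the transitions are deterministic, the uniform offset gives
$\E\,\price=O\bigl(AH^2\log^7(SAH)\norm{d_t}_\infty^2/\sigma\bigr)$.
\end{proposition}

The horizon examples of \citet{hidajat} are deterministic. No deterministic family of polynomial size can exhibit the exponent $5/2$.

\section{Bellman variance as a budget for crossings}
\label{sec:renewal}

\subsection{A renewal identity for influences}

Throughout this subsection we condition on $V$. The policy $\pi$ is then fixed, and $\alpha$ is drawn from it independently at each node. Put
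\[
\bar\nu_d(x)=\Var_{a\sim\pi(\cdot\mid x)}g_d^\pi(x,a),\qquad\bar\mu_d(x)=q^\pi(x)\,\bar\nu_d(x).
\]
Consider the sum of $d$ along a trajectory of $\pi$, and reveal the nodes and actions one at a time. The term $\bar\mu_d(x)$ is the contribution of the action at $x$ to the variance of the resulting Doob martingale. The law of total variance, used for MDPs by \citet{azar} among others, gives
\begin{equation}\label{eq:ltv}
\sum_x\bar\mu_d(x)\le\norm d_\Sigma^2 .
\end{equation}
The wall formula involves $\mu_d$, which can be much larger than $\bar\mu_d$. Two actions may have the same continuation on average and very different continuations under the realized policy $\alpha$. We now account for this difference exactly.

Let $\one_y$ be the loss that equals $1$ on every action at node $y$ and $0$ elsewhere. Define
\[
K(y,x)=\bar\mu_{\one_y}(x)/q^\pi(y),
\]
with $K(y,\cdot)=0$ when $q^\pi(y)=0$, in which case the numerator also vanishes. The entry $K(y,x)$ is zero unless $x$ lies in an earlier layer than $y$. If $y$ lies in layer $h\ge2$, the same martingale, stopped after the action of layer $h-1$, gives
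\begin{equation}\label{eq:rows}
\sum_x\bar\mu_{\one_y}(x)\le\E_\pi\bigl[P(y\mid x_{h-1},a_{h-1})^2\bigr]\le p_{\max}\,q^\pi(y),
\end{equation}
where $p_{\max}\le1$ is the largest transition probability. So $K$ is the kernel of a killed Markov chain that runs backward through the layers. Let $\Psi=\sum_{i\ge0}K^i$, a finite sum.

\begin{lemma}[Renewal identity]\label{lem:renewal}
For every $d$ we have $\mu_d=\bar\mu_d\Psi$ as row vectors. For every vector $r\ge0$ indexed by nodes,
\begin{equation}\label{eq:second}
\ip{\mu_d}r^2\le2\norm d_\Sigma^4\sum_yu(y)\,r(y)\Bigl[q^\pi(y)\,r(y)+2\ip{\mu_{\one_y}}r\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
Put $D(y)=g_d^\alpha(y,\alpha(y))-\sum_b\pi(b\mid y)g_d^\alpha(y,b)$. The performance-difference identity \citep{kakade}, which follows by telescoping along a trajectory of $\pi$, reads
\[
g_d^\alpha(x,a)=g_d^\pi(x,a)+\sum_{y\text{ later than }x}g^\pi_{\one_y}(x,a)\,D(y).
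\]
The function $g_d^\alpha(y,\cdot)$ depends only on actions in later layers. Hence $D(y)$ has mean zero given all actions other than $\alpha(y)$, and $\E D(y)^2=\nu_d(y)$. If $y'\ne y$ lies in the same layer as $y$ or a later one, then $D(y')$ does not depend on $\alpha(y)$. The variables $D(y)$ are therefore orthogonal. Taking the variance over $a\sim\pi(\cdot\mid x)$ and then the expectation over $\alpha$ gives
\[
\nu_d(x)=\bar\nu_d(x)+\sum_y\bar\nu_{\one_y}(x)\,\nu_d(y).
\]
Multiplying by $q^\pi(x)$ yields $\mu_d=\bar\mu_d+\mu_dK$, which is the first claim.

Let $Y_0,Y_1,\dots$ be the killed chain and let $X=\sum_ir(Y_i)$. Its first moment from $Y_0=x$ is $(\Psi r)(x)$. Expanding the square, as in Kac's moment formula \citep{fitzsimmons}, shows that its second moment is
\[
\sum_y\Psi(x,y)\,r(y)\bigl[r(y)+2(K\Psi r)(y)\bigr].
\]
Start the chain from the finite measure $\bar\mu_d$. Cauchy--Schwarz and \eqref{eq:ltv} give
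\[
\ip{\mu_d}r^2\le\norm d_\Sigma^2\sum_y\mu_d(y)\,r(y)\bigl[r(y)+2(K\Psi r)(y)\bigr].
\]
By \eqref{eq:nu}, $\mu_d(y)\le2\norm d_\Sigma^2u(y)q^\pi(y)$. By the first claim applied to $\one_y$, $q^\pi(y)(K\Psi r)(y)=\ip{\mu_{\one_y}}r$. Substituting both proves \eqref{eq:second}.
\end{proof}

Inequality \eqref{eq:second} bounds the \emph{square} of the curvature by a sum over nodes. We show next that this sum is almost linear in $H$, which produces the factor $\sqrt H$.

\subsection{From the renewal identity to the price}

For the uniform offset, define the \emph{edge mass}
\[
\tau_0=\sum_{x,a}\E\bigl[q^\alpha(x,a)\bigm|\xi(x,a)=0\bigr].
\]
It counts the visits that each pair would receive if its own offset took the most favorable value. The obvious bound is $SAH$. Appendix~\ref{app:edge} removes the polynomial dependence on $S$.

\begin{lemma}[Edge mass]\label{lem:edge}
For every MDP and every base loss, $\tau_0=O(AH\log^7N)$.
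\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\ell$ and $d$, write $B=\norm d_\Sigma$, and let $r=R\,\one\{Z\le H\}$. By \eqref{eq:Z}, \eqref{eq:nu} and Lemma~\ref{lem:cond}(b),
\begin{align}
\E\ip{\mu_d}{R-r}&\le2B^2AH\int_0^{1/H}z^{-1/2}\,dz=4AB^2\sqrt H,\label{eq:tail}\\
\E\sum_yq^\pi(y)u(y)r(y)^2&\le A^2H\int_0^1\min\{1/z,H\}\,dz=A^2H(1+\ln H).\label{eq:diag}
\end{align}
It remains to bound $\sum_y\E\bigl[u(y)R(y)\ip{\mu_{\one_y}}R\bigr]$. Nodes of the first layer contribute nothing.

Fix $y$ in layer $h\ge2$ and condition on the offsets in layers $h,\dots,H$. The first $h-1$ layers form an MDP whose last-layer losses are increased by $\sum_{y'}P(y'\mid\cdot)V(y')$. The derivative of its smoothed value with respect to $V(y)$ is $p_y(V(y))$. Lemma~\ref{lem:wall}, applied to this shorter MDP in the direction $P(y\mid\cdot)$, shows that the conditional expectation of $\ip{\mu_{\one_y}}R$ is $-p_y'(V(y))$.

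Given $\mathcal F_y$, the value $V(y)$ has density $R\prod_aG_a$. Multiplying this density by $uR$ gives
\begin{equation}\label{eq:omega}
\omega(v)=\sum_{a\ne b}f_a(v)f_b(v)\prod_{j\ne a,b}G_j(v),
\end{equation}
and so
\[
\E\bigl[u(y)R(y)\ip{\mu_{\one_y}}R\bigm|\mathcal F_y\bigr]=\int\omega(v)\,\bigl(-p_y'(v)\bigr)\,dv .
\]
Consider a pair of actions labeled so that $c_a\le c_b$. Then $G_b(c_a)=1$. The corresponding summand of $\omega$ vanishes for $v<c_a$ and is at most $\prod_{j\ne a}G_j(c_a)$ for $v\ge c_a$. Since $-p_y'\ge0$ and $p_y\ge0$, it contributes at most
\[
p_y(c_a)\prod_{j\ne a}G_j(c_a)=\E\bigl[q^\alpha(y,a)\bigm|\mathcal F_y,\ \xi(y,a)=0\bigr].
\]
Each action plays the role of $a$ for fewer than $2A$ ordered pairs. Therefore
\begin{equation}\label{eq:pairs}
\sum_y\E\bigl[u(y)R(y)\ip{\mu_{\one_y}}R\bigr]\le2A\tau_0 .
\end{equation}
Insert \eqref{eq:diag} and \eqref{eq:pairs} into \eqref{eq:second}, using $r\le R$ and Jensen's inequality, and add \eqref{eq:tail}. This gives
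\[
\kappa(\ell,d)\le B^2\Bigl(4A\sqrt H+\sqrt{2A^2H(1+\ln H)+8A\tau_0}\Bigr).
\]
Lemmas~\ref{lem:edge} and~\ref{lem:wall} complete the proof.
\end{proof}

\section{Discussion}

After a uniform perturbation, the face-crossing price is quadratic in the drift, and the best coefficient has order $H^{5/2}/\sigma$ up to logarithms. In the minimax sense the perturbation starts to help when $\delta$ falls below about $\sigma H^{-3/2}$. Above that scale, Theorem~\ref{thm:lower} shows that no learner improves on the worst-case order $H\delta$. The result also limits the causal anisotropy described by \citet{hidajat}. A crossing at any one early layer can put the whole horizon at stake, but all the layers together contribute only as much as about $\sqrt H$ such decisions.

\paragraph{Limitations.}
The adversary must choose its path without seeing the offset, and the tracker needs full information. The bounds are sharp in $H$, $\delta$ and $\sigma$. We have not optimized the dependence on $A$, the logarithms, or the number of states in the construction. The lower bound uses both edges of the uniform density, and we do not claim that other laws attain the exponent $5/2$.

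\paragraph{Other densities.}
Proposition~\ref{prop:diffuse} covers every admissible offset on diffuse MDPs, and Theorem~\ref{thm:upper} covers the uniform offset on every MDP. When both the densities and the transitions are arbitrary, our results place the exponent between $5/2$ and $3$. We leave that case open.

\subsubsection*{Reproducibility statement}
The paper contains no experiments. The proofs not given in the main text are in Appendices~\ref{app:proofs} and~\ref{app:edge}.

\appendix

\section{Deferred proofs}
\label{app:proofs}

\subsection{Conditioning on the values}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
(a) Reveal the layers from last to first. The joint density of all action values is $\prod_{x,a}f_a(Q(x,a))$, where the function $f_a$ at $x$ depends on the other nodes only through $V$. At each node, use as coordinates the minimum $V(x)$, the minimizing action, and the losing values. For fixed $V$ the density is then a product over nodes. Integrating out the losing values at $x$ gives action $a$ the weight $f_a\prod_{b\ne a}G_b=\lambda_a\prod_bG_b$, evaluated at $V(x)$. This gives the stated conditional laws. A trajectory visits each node at most once, so averaging $q^\alpha$ over the independent actions gives $q^\pi$.

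(b) In the first layer $p_x$ is constant. Otherwise, fix the earlier offsets. The optimal value is a concave function of the terminal value $V(x)$, and its slope is the probability of reaching $x$. Averaging over the earlier offsets shows that $p_x$ is nonincreasing.

Given $\mathcal F_x$, the continuous survival function of $V(x)$ is $\prod_aG_a$. Thus $1/Z(x)$ is uniform on $[0,1]$, and $Z(x)$ is a nondecreasing function of $V(x)$. A nonincreasing and a nondecreasing function of one variable have nonpositive covariance, so
\[
\E\bigl[p_x(V(x))\varphi(Z(x))\mid\mathcal F_x\bigr]\le\E\bigl[p_x(V(x))\mid\mathcal F_x\bigr]\int_0^1\varphi(1/z)\,dz .
\]
Take expectations and use $\sum_xq^\alpha(x)=H$. Part (a) allows $q^\alpha$ to be replaced by $q^\pi$ on the left.
\end{proof}

\subsection{The wall formula}

\begin{proof}[Proof of Lemma~\ref{lem:wall}]
Let $\beta$ be a deterministic policy, $x$ a node, and $b\ne\beta(x)$. Let $n=n^\beta_{x,b}$ be the occupancy obtained by starting with $(x,b)$ and following $\beta$, minus the occupancy obtained by starting with $(x,\beta(x))$. The losses for which $\beta$ is optimal at every node form the cone
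\[
\mathcal C_\beta=\bigl\{z:\ \langle n^\beta_{x,b},z\rangle\ge0\text{ for all }x\text{ and }b\ne\beta(x)\bigr\}.
\]
These cones cover loss space and have disjoint interiors. Among the coordinates that $\beta$ does not use, $n^\beta_{x,b}$ equals $1$ at $(x,b)$ and $0$ elsewhere. The normals are therefore linearly independent, and each defines a facet. That facet is shared with $\mathcal C_{\beta'}$, where $\beta'$ switches $x$ to $b$.

On $\mathcal C_\beta$ the function $J^*$ is linear with gradient $q^\beta$, and $q^{\beta'}-q^\beta=q^\beta(x)\,n$. The distributional Hessian of $-J^*$ is thus the sum over facets of $q^\beta(x)\,nn^\top$ times surface measure divided by $\norm n_2$. Because $n(x,b)=1$, this normalized surface measure is Lebesgue measure in the coordinates other than $(x,b)$.

We obtain $-\nabla^2W(\ell)$ by integrating the density of $\ell+\xi$ against this measure. The density is bounded, compactly supported, and continuous outside finitely many hyperplanes on which one coordinate is constant. Those hyperplanes are null sets in each facet, since $n$ has at least two nonzero entries. By dominated convergence the Hessian is continuous in $\ell$, so $W$ is $C^2$.

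Only one constraint of $\mathcal C_\beta$ involves the coordinate $(x,b)$. Integrating that coordinate over the cone produces the factor $G_b(V(x))$, while restricting it to the facet produces $f_b(V(x))$. The facet therefore has mass $\E[\one\{\alpha=\beta\}\lambda_b]$. Each facet belongs to two cones, so
\begin{equation}\label{eq:walls}
\kappa(\ell,d)=\frac12\,\E\sum_xq^\alpha(x)\sum_{b\ne\alpha(x)}\lambda_b\,\langle n^\alpha_{x,b},d\rangle^2 .
\end{equation}
Here $\langle n^\alpha_{x,b},d\rangle=g_d^\alpha(x,b)-g_d^\alpha(x,\alpha(x))$ and $\lambda_b=R(x)\pi(b\mid x)$. Given $V$, the quantities $q^\alpha(x)$, $\alpha(x)$ and $g_d^\alpha(x,\cdot)$ are independent, because they involve earlier layers, the node $x$, and later layers respectively. Averaging them in turn gives $\kappa(\ell,d)=\E\ip{\mu_d}R$.

Finally take $\ell=\bar\ell_{t-1}$ and $d=d_t$. Almost surely $\price=J^*(\ell+\xi)+\ip{q^\alpha}d-J^*(\ell+d+\xi)$, and $\nabla W(\ell)=\E q^\alpha$. Taylor's formula gives
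\[
\E\,\price=W(\ell)+\ip{\nabla W(\ell)}d-W(\ell+d)=\int_0^1(1-\theta)\,\kappa(\ell+\theta d,d)\,d\theta .\qedhere
\]
\end{proof}

\subsection{Diffuse and deterministic transitions}

\begin{proof}[Proof of Proposition~\ref{prop:diffuse}]
Write $B=\norm d_\Sigma$. By \eqref{eq:rows} the row sums of $K$ are at most $p_{\max}$. Lemma~\ref{lem:renewal} and \eqref{eq:ltv} then give $\sum_x\mu_d(x)\le B^2/(1-p_{\max})$.

Let $\theta\ge2A$, fix a node $x$, and condition on $\mathcal F_x$. If $R(x)>\theta$, then $V(x)$ lies in $I=\{v:\min_aG_a(v)<A/\theta\}$. This set is a union of nested half-lines, so $I=\{v:G_j(v)<A/\theta\}$ for a single action $j$. Every summand of $\omega$ in \eqref{eq:omega} contains either $f_j$, or $G_j$ together with another density. In both cases its integral over $I$ is at most $A/\theta$. Hence $\int_I\omega\le A^3/\theta$.

For $v\in I$ the event $V(x)\le v$ has conditional probability at least $1/2$. Since $p_x$ is nonincreasing, $p_x(v)\le2\,\E[q^\alpha(x)\mid\mathcal F_x]$ there. It follows that
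\[
\E\sum_xq^\pi(x)u(x)R(x)\one\{R(x)>\theta\}\le\sum_x\E\int_Ip_x\,\omega\le\frac{2A^3H}\theta .
\]
Splitting the wall formula at $R=\theta$ and using \eqref{eq:nu} gives
\[
\kappa(\ell,d)\le B^2\Bigl(\frac\theta{1-p_{\max}}+\frac{4A^3H}\theta\Bigr).
\]
Take $\theta=2A^{3/2}\sqrt H$ and apply Lemma~\ref{lem:wall}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Each normal $n$ in \eqref{eq:walls} is a difference of two path indicators, so it has at most $2H$ nonzero entries. Thus $\ip nd^2\le2H\norm d_\infty^2\norm n_2^2$, and
\[
\kappa(\ell,d)\le2H\norm d_\infty^2\operatorname{tr}\bigl(-\nabla^2W(\ell)\bigr).
\]
For a coordinate $e$, let $\phi_e(z)$ be the expectation of $q^\alpha(e)$ when $\xi(e)$ is set to $z$. It is continuous by the first step of the proof of Lemma~\ref{lem:edge}. We have $\partial_eW(\ell)=\int_0^1\phi_e$, and shifting $\ell(e)$ shifts the interval of integration. Hence $-\partial_e^2W(\ell)=\phi_e(0)-\phi_e(1)$, and the trace is at most $\tau_0$. Apply Lemmas~\ref{lem:edge} and~\ref{lem:wall}.
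\end{proof}

\section{The edge mass}
\label{app:edge}

The offset is uniform throughout this appendix. The \emph{optimal trajectory} is obtained by drawing $\xi$ and then running $\alpha$. The \emph{gap} at a node is the difference between its two smallest action values. We use the following elementary fact. Changing one loss coordinate by $z$ changes every optimal action value by an amount between $0$ and $z$. Consequently,
\begin{equation}\label{eq:stable}
\text{the optimal action at a node survives any change of $\xi$ whose $\ell_1$ norm is below its gap.}
\end{equation}

\begin{lemma}[Small gaps]\label{lem:gap}
For every $\gamma>0$, the expected number of nodes on the optimal trajectory with gap at most $\gamma$ is at most $4AH\gamma$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cond}(a), given $V$, the gap at $x$ is independent of $q^\alpha(x)$ and is at most $\gamma$ with probability at most $\gamma\sum_b(1-\pi(b\mid x))/G_b$. Label the actions so that $c_1$ is smallest. For $b\ne1$ we have $G_1\le G_b$, and so $1/G_b\le\sqrt Z$. Also $f_1(V(x))=1$ almost surely, so $1/G_1=\lambda_1\le R$ and
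\[
\frac{1-\pi(1\mid x)}{G_1}\le R-\lambda_1\le(A-1)\sqrt Z .
\]
The conditional probability is therefore at most $2A\gamma\sqrt Z$. Lemma~\ref{lem:cond}(b) finishes the proof.
\end{proof}

The optimal trajectory favors small offsets. The next proof shows that it can hardly distinguish $[0,\epsilon]$ from $(\epsilon,2\epsilon]$ unless it passes a small gap nearby.

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
Let $\Lambda(\epsilon)$ be the expected number of pairs $(x,a)$ on the optimal trajectory with $\xi(x,a)\le\epsilon$, and let $\tau(\epsilon)=\Lambda(\epsilon)/\epsilon$. Then $\tau(1)=H$. Put
\[
k=\lceil3\log_2N\rceil,\qquad\eta=1/k,\qquad m=4k^3 .
\]

\emph{Step 1: the finest scale.} For a coordinate $e$, let $\phi_e(z)$ be the expectation of $q^\alpha(e)$ when $\xi(e)$ is set to $z$. Fix $\xi(e)$. For any two actions at a node, at least one of the two offsets is still uniform and independent of the rest of their value difference. Their values are therefore within $\gamma$ of each other with probability at most $2\gamma$. By a union bound and \eqref{eq:stable}, $\phi_e$ is Lipschitz with constant $2SH\binom A2\le N^2$. Since $\tau_0=\sum_e\phi_e(0)$ and $\tau(\epsilon)=\sum_e\epsilon^{-1}\int_0^\epsilon\phi_e$,
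\begin{equation}\label{eq:base}
\tau_0\le\tau(2^{-k})+N^32^{-k}\le\tau(2^{-k})+1 .
\end{equation}

\emph{Step 2: grouping the steps.} Fix $\epsilon\in\{2^{-1},\dots,2^{-k}\}$. A \emph{path} is a sequence of node--action pairs, called steps, in consecutive layers. It \emph{follows} $\alpha$ if it takes the action $\alpha(x)$ at each of its nodes. Call a step $(x,a)$
\begin{itemize}[leftmargin=2em,itemsep=0pt,topsep=2pt]
\item \emph{marked} if $\xi(x,a)\le2\epsilon$,
\item \emph{low} if $\xi(x,a)\le\epsilon$,
\item \emph{thin} if the gap at $x$ is at most $2m\epsilon$.
\end{itemize}
Let $Y$ be the number of thin steps on the optimal trajectory. Lemma~\ref{lem:gap} gives $\E Y\le8AHm\epsilon$. By \eqref{eq:stable}, a path that follows $\alpha$ and has no thin step still follows the optimal policy after at most $m$ of its marked offsets are changed arbitrarily within $[0,2\epsilon]$.

Starting from the end of a full trajectory, divide its marked steps into consecutive \emph{full groups} of size $m$. Fewer than $m$ marked steps remain at the beginning, and they form the \emph{initial group}. The \emph{stretch} of a full group is the part of the trajectory from its first step to its last. Distinct stretches are disjoint.

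\emph{Step 3: full groups.} Call a path \emph{bad} if it follows $\alpha$, has no thin step, has exactly $m$ marked steps, and has more than $(1+\eta)m/2$ low steps.

Fix a path. Condition on which $m$ of its steps are marked and on all offsets other than those $m$. The $m$ remaining offsets are independent and uniform on $[0,2\epsilon]$. If no value of them makes the path bad, its conditional probability of being bad is zero. If some value does, then by Step 2 the path follows $\alpha$ for every value. In that case Hoeffding's inequality bounds the conditional probability of being bad by $e^{-\eta^2m/2}=e^{-2k}$. Averaging over the conditioning,
\[
\Pr(\text{the path is bad})\le e^{-2k}\Pr(\text{the path follows }\alpha).
\]
Weight each path by the product of its transition probabilities. For any $\xi$, the paths that follow $\alpha$ from a given first node to a given last layer have total weight $1$. Given $\xi$, the optimal trajectory contains a particular path with probability at most its weight. Summing over first nodes and last layers, the optimal trajectory contains a bad path with probability at most $SH^2e^{-2k}$.

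At most $Y$ stretches contain a thin step. Every other stretch is either bad or has at most $(1+\eta)m/2$ low steps. Thus
\begin{equation}\label{eq:full}
\E[\text{low steps in full groups}]\le\frac{1+\eta}2\,\E[\text{marked steps in full groups}]+m\,\E Y+SH^3e^{-2k}.
\end{equation}

\emph{Step 4: the initial group.} Consider pairs consisting of a full path and an offset. Give them the product of Lebesgue measure with the path weight, now including the initial probability. The joint law of the optimal trajectory and $\xi$ is the restriction of this measure to the set $O$ on which the path follows $\alpha$. Let $O'\subseteq O$ be the subset with no thin step.

Replace $\xi(e)$ by $2\epsilon-\xi(e)$ at every step $e$ of the initial group. This map preserves the measure, the marks and the groups. Up to a null set, it exchanges the low steps of the initial group with its other steps. By Step 2 it sends $O'$ into $O$. If the initial group has $n_0$ steps, of which $l_0$ are low, then
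\[
\E l_0\le\int_{O'}l_0+m\Pr(Y\ge1)\le\int_O(n_0-l_0)+m\,\E Y .
\]
Rearranging gives
\begin{equation}\label{eq:initial}
\E l_0\le\tfrac12\E n_0+\tfrac m2\,\E Y .
\end{equation}

\emph{Step 5: summing over scales.} Add \eqref{eq:full} and \eqref{eq:initial} and divide by $\epsilon$. Since $SH^3\le N^3\le2^k$ and $1/\epsilon\le2^k$, we have $SH^3e^{-2k}/\epsilon\le1$. Therefore
\[
\tau(\epsilon)\le(1+\eta)\,\tau(2\epsilon)+16AHm^2+1 .
\]
Iterate this over the $k$ scales and use $(1+\eta)^k\le3$. Together with \eqref{eq:base},
\[
\tau_0\le3\bigl(H+k(256AHk^6+1)\bigr)+1=O(AH\log^7N).\qedhere
\]
\end{proof}

\end{document}
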